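# A SHORT PROOF FOR ONLINE NON-MONOTONE DR-SUBMODULAR MAXIMIZATION BEYOND $1/e$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that nonnegative, non-monotone DR-submodular functions can be maximized online over compact convex down-closed sets with coefficient above $0.4013$, using one feasible gradient query and one projection per round. The earlier proof combines an infinite exponential expansion with a double-greedy comparison along two coordinate chains. Neither is needed. We apply the tangent inequality along one path and at one further point. A classical greedy bound then controls all the resulting function values through their coordinatewise means, and the remaining numerical step is the discriminant of a quadratic. The argument gives coefficient $45/112>0.4017$ and expected approximate regret $\frac9{14}DB\sqrt T$, where $D$ is the diameter and $B$ the gradient bound. This also removes the earlier factor $\sqrt d$. Adaptive adversaries cost a factor of two in the regret. The stochastic and offline guarantees follow by the same proof.

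## 1 INTRODUCTION

DR-submodular functions describe rewards whose marginal gains shrink, and may become negative, as an allocation grows (Bian et al., 2017). In the online problem, a learner repeatedly selects a point of a down-closed convex set $\mathcal K\subseteq[0,1]^d$ and only afterwards obtains information about that round's reward. We consider the model in which this information is a single gradient, taken at a point of $\mathcal K$.

Lu et al. (2026) reach coefficient $1/e$ in this model. The main theorem of Anonymous (2026, Theorem 5.1) raises it to $\alpha_*=0.401306\ldots$, with approximate regret $O(DB\sqrt{dT})$; see also Aggarwal & Lu (2026a). We reprove that guarantee with a simpler algorithm, under the same assumptions and oracle budget, in the stronger form

$$\mathbb E\sum_{t=1}^T f_t(p_t)\ \ge\ \frac{45}{112}\,\mathbb E\Big[\max_{o\in\mathcal K}\sum_{t=1}^T f_t(o)\Big]-O(DB\sqrt T).\tag{1}$$

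Larger coefficients are known when queries may leave $\mathcal K$. Those results do not give the feasible-query theorem (Appendix A).

**First simplification: one gradient replaces the coordinate chains.** The earlier proof runs two chains inside a box below the learner's state $x$ and estimates their partial derivatives one coordinate at a time. We use only the gradient at $x/(3-2x)$. There, an upward and a downward tangent direction, weighted $1:3$, add up to a coordinatewise multiple of $o-x$. An online linear learner controls such a term.

**Second simplification: average first, compare once.** The earlier proof compares each point of its trajectory with $f(o)$. This takes a series expansion, separate early and late estimates, a second-order correction, and a cancellation of leftover function values. We regard all the points produced by the tangent inequalities as outcomes of one random vector. Its mean alone gives the comparison with $f(o)$.

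**Contributions.**

1. Theorem 3.5 is a first-order comparison with coefficient $45/112$. Section 3 proves it from the definition of DR-submodularity, and every constant can be checked by hand.
2. Theorem 5.1 derives Eq. (1) for oblivious and non-anticipating adaptive adversaries. Its explicit bounds imply the earlier ones in every dimension.
3. Corollaries 6.1 and 6.2 give stochastic and offline versions, also without dimension factors.

**Relation to prior techniques.** The plan of mixing a delayed trajectory with a linear-fractional action at a common state comes from Anonymous (2026). Delaying measured continuous greedy and pairing it with a local optimum is due to Buchbinder & Feldman (2019). Lemma 3.3 is a form of the greedy bound behind the Lovász extension (Edmonds, 1970; Lovász, 1983). The reduction to linear learning follows Pedramfar & Aggarwal (2024) and Zinkevich (2003). What we add is the unequally weighted tangent step, together with coordinatewise delays that make the bound by means sufficient.

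Table 1: Online guarantees with one feasible gradient query per round. Here $R\le\sqrt d$ bounds the norm of feasible points.

| Reference | Coefficient | Approximate regret |
|---|---|---|
| Lu et al. (2026) | $1/e$ | $O(DB\sqrt T)$ |
| Anonymous (2026) | $0.401306\ldots$ | $O(DB\sqrt{dT})$ |
| Aggarwal & Lu (2026a) | $0.401306\ldots$ | $O(DB(1+R)\sqrt T)$ |
| This paper | $45/112=0.401785\ldots$ | $O(DB\sqrt T)$ |

## 2 PROBLEM AND FEEDBACK MODEL

The feasible set $\mathcal K\subseteq[0,1]^d$ is nonempty, compact and convex, with diameter $D$ and Euclidean projection $\Pi_{\mathcal K}$. It is down-closed: if $x\in\mathcal K$, then $[0,x]=\{z:0\le z\le x\}\subseteq\mathcal K$. We read the product $\odot$, quotients and inequalities of vectors coordinate by coordinate.

The rewards $f_t:[0,1]^d\to\mathbb R_{\ge0}$ are continuously differentiable and satisfy

$$y\le z\ \Longrightarrow\ \nabla f_t(y)\ge\nabla f_t(z),\qquad\qquad \sup_{z\in\mathcal K}\|\nabla f_t(z)\|_2\le B.$$

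The first condition is DR-submodularity. In round $t$ the learner commits to $p_t\in\mathcal K$, earns $f_t(p_t)$, and then queries $\nabla f_t$ at one point of $\mathcal K$.

An oblivious adversary chooses all rewards at the outset. A non-anticipating adaptive adversary chooses $f_t$ from the history before the learner's round-$t$ draws. In that case we assume $\mathbb Ef_t(0)<\infty$, as in the original theorem. Since $|f_t(z)-f_t(0)|\le DB$ on $\mathcal K$, the approximate regret

$$\mathrm{Reg}_\alpha(T)=\mathbb E\Big[\alpha\max_{o\in\mathcal K}\sum_{t=1}^Tf_t(o)-\sum_{t=1}^Tf_t(p_t)\Big]$$

is finite. If $DB=0$, every reward is constant on $\mathcal K$, and any feasible play has nonpositive regret for $\alpha\le1$. We therefore take $D,B>0$.

For a DR-submodular $f$ and points of the cube with $y\le z$ or $z\le y$, we have the **tangent inequality**

$$f(z)\le f(y)+\langle\nabla f(y),z-y\rangle.\tag{2}$$

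Indeed, in both cases $\langle\nabla f(y+s(z-y))-\nabla f(y),\,z-y\rangle\le0$ for $s\in[0,1]$, and integrating over $s$ gives Eq. (2).

## 3 A COMPARATOR-UNIFORM $45/112$ FIRST-ORDER COMPARISON

Fix a reward $f$, a state $x\in\mathcal K$ and a comparator $o\in\mathcal K$. We will bound $\frac{45}{112}f(o)$ by the expected reward of an action determined by $x$, plus a term linear in $o-x$. All intermediate values are written using

$$F(a,c)=f\big(o\odot a+(\mathbf 1-o)\odot c\big),\qquad a,c\in[0,1]^d.$$

The argument of $f$ is a linear function of $(a,c)$ with nonnegative coefficients. By the chain rule, $F$ is therefore nonnegative and DR-submodular on $[0,1]^{2d}$. Also $F(\mathbf 1,0)=f(o)$. The algorithm never evaluates $F$.

The construction uses three vectors that depend only on $x$:

$$\rho_i=\frac1{3-2x_i},\qquad P_i=\frac{x_i}{3-2x_i},\qquad \tau_i=\frac{3+P_i}{8}.\tag{3}$$

They satisfy $0\le\rho_i\le1$, $\ 0\le P_i\le x_i$ and $\frac38\le\tau_i\le\frac12$.

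### 3.1 A DELAYED-TRAJECTORY COMPARISON

Coordinate $i$ of the trajectory starts to move at time $\tau_i$. For $u\in[0,1]$, set

$$(I_{u,i},\,Y_{u,i})=\begin{cases}(0,\ 0),&u\le\tau_i,\\[2pt] \big(1,\ 1-(\tau_i/u)^{x_i}\big),&u>\tau_i,\end{cases}\qquad\qquad \omega_u=I_u-Y_u.\tag{4}$$

Then $0\le\omega_u\le\mathbf 1$. For $u>\tau_i$, the bounds $1-e^{-s}\le s$ and $8/3<e$ give
$$0\le Y_{u,i}\le x_i\ln(u/\tau_i)\le x_i\ln(8/3)\le x_i.$$
Hence the whole path lies in $[0,x]$.

**Proposition 3.1.** *The trajectory satisfies*

$$\int_0^1F(I_u,Y_u)\,du\ \le\ f(Y_1)+\Big\langle\int_0^1\omega_u\odot\nabla f(Y_u)\,du,\ o-x\Big\rangle.\tag{5}$$

*Proof.* The path is continuous and piecewise continuously differentiable. Except at the times $\tau_i$, it satisfies $u\dot Y_u=\omega_u\odot x$. At all other times, Eq. (2) thus gives

$$\begin{aligned}F(I_u,Y_u)=f(Y_u+\omega_u\odot o)&\le f(Y_u)+\langle\omega_u\odot\nabla f(Y_u),o\rangle\\&=\frac{d}{du}\big[u\,f(Y_u)\big]+\langle\omega_u\odot\nabla f(Y_u),o-x\rangle.\end{aligned}$$

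Integrate over $[0,1]$. □

### 3.2 A ONE-POINT COMPARISON WITH THE SAME STATE

**Proposition 3.2.** *The point $P$ satisfies*

$$F(\mathbf 1,P)+3F(P,0)\ \le\ 4f(P)+3\langle\rho\odot\nabla f(P),\,o-x\rangle.\tag{6}$$

*Proof.* Apply Eq. (2) at $P$, once upward and once downward:

$$F(\mathbf 1,P)\le f(P)+\langle\nabla f(P),(\mathbf 1-P)\odot o\rangle,\qquad F(P,0)\le f(P)-\langle\nabla f(P),P\odot(\mathbf 1-o)\rangle.$$

Add the first inequality to three times the second, and use

$$(1-P_i)o_i-3P_i(1-o_i)=3\rho_i\big[(1-x_i)o_i-x_i(1-o_i)\big]=3\rho_i(o_i-x_i).\qquad\square$$

### 3.3 AVERAGING AND THE FIRST-ORDER INEQUALITY

Up to scaling, the left sides of Eqs. (5) and (6) are averages of values of $F$. Any such average can be bounded through the mean of the arguments.

**Lemma 3.3.** *Let $(A,C)$ be a random point of $[0,1]^d\times[0,1]^d$ with $\mathbb EA_i\ge\gamma>\beta\ge\mathbb EC_i$ for all $i$. Then*
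$$\mathbb EF(A,C)\ge(\gamma-\beta)f(o).$$

*Proof.* Relabel the $2d$ coordinates so that their means satisfy $m_1\ge\dots\ge m_{2d}$, and put $m_0=1$ and $m_{2d+1}=0$. Let $v^k=e_1+\dots+e_k$, with $v^0=0$. The first $d$ coordinates are those of $A$, so $F(v^d)=f(o)$ and $m_d-m_{d+1}\ge\gamma-\beta$.

For every $z\in[0,1]^{2d}$, DR-submodularity gives

$$\begin{aligned}F(z\odot v^k)-F(z\odot v^{k-1})&=z_k\int_0^1\partial_kF(z\odot v^{k-1}+sz_ke_k)\,ds\\&\ge z_k\int_0^1\partial_kF(v^{k-1}+se_k)\,ds=z_k\big[F(v^k)-F(v^{k-1})\big].\end{aligned}$$

Sum over $k$, substitute $z=(A,C)$, and take expectations:

$$\mathbb EF(A,C)\ \ge\ F(v^0)+\sum_{k=1}^{2d}m_k\big[F(v^k)-F(v^{k-1})\big]=\sum_{k=0}^{2d}(m_k-m_{k+1})F(v^k).$$

Every term of the last sum is nonnegative. Keep only $k=d$. □

We need one numerical estimate to apply the lemma.

**Lemma 3.4.** *For every coordinate $i$,*
$$24\int_0^1Y_{u,i}\,du+P_i\le\frac{19}4.$$

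*Proof.* Drop the index $i$ and put $\delta=1-x$. The integral equals $M(\tau)$, where

$$M(r)=\int_0^1\max\{0,\,1-(r/u)^x\}\,du,\qquad 0<r\le1.$$

For $u\ge r$ we have $(r/u)^x=\frac ru\,e^{\delta\ln(u/r)}\ge\frac ru\big(1+\delta\ln\frac ur\big)$. Integrating over $[r,1]$ gives

$$M(r)\le1-r-r\ln\tfrac1r-\tfrac{\delta r}2\ln^2\tfrac1r.$$

Since $\ln\frac83>0.98$ and $\ln2>0.693$, it follows that

$$24M(\tfrac38)\le6.18-4.32\,\delta,\qquad 24M(\tfrac12)\le3.69-2.88\,\delta.$$

The integrand defining $M$ is convex in $r$, because $r^x$ is concave. So $M$ is convex. As $\tau=(1-P)\cdot\frac38+P\cdot\frac12$ and $P=\frac{1-\delta}{1+2\delta}$, we obtain

$$\begin{aligned}\tfrac{19}4-24M(\tau)-P&\ge(1-P)(4.32\,\delta-1.43)+P\,(2.88\,\delta+0.06)\\&=\frac{0.03\,(2-49\delta+336\delta^2)}{1+2\delta}.\end{aligned}$$

The quadratic is positive, since its discriminant is $2401-2688<0$. □

**Theorem 3.5 (Feasible first-order comparison).** *Define*

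$$G(f,x)=\frac67\int_0^1\omega_u\odot\nabla f(Y_u)\,du+\frac3{28}\,\rho\odot\nabla f(P).\tag{7}$$

*For all $x,o\in\mathcal K$,*

$$\frac{45}{112}f(o)-\Big[\frac67f(Y_1)+\frac17f(P)\Big]\ \le\ \langle G(f,x),\,o-x\rangle.\tag{8}$$

*The points $P$ and $Y_u$ do not depend on $f$ or $o$, and they lie in $[0,x]\subseteq\mathcal K$.*

*Proof.* Feasibility was checked after Eqs. (3) and (4). Draw $u$ uniformly from $[0,1]$ and independently choose

$$(A,C)=\begin{cases}(I_u,Y_u)&\text{with probability }24/28,\\(\mathbf 1,P)&\text{with probability }1/28,\\(P,0)&\text{with probability }3/28.\end{cases}$$

Adding $\frac{24}{28}$ times Eq. (5) to $\frac1{28}$ times Eq. (6) yields

$$\mathbb EF(A,C)\le\tfrac67f(Y_1)+\tfrac17f(P)+\langle G(f,x),o-x\rangle.$$

By the definition of $\tau_i$ and by Lemma 3.4,

$$\mathbb EA_i=\frac{24(1-\tau_i)+1+3P_i}{28}=\frac{64}{112},\qquad \mathbb EC_i=\frac{24\int_0^1Y_{u,i}\,du+P_i}{28}\le\frac{19}{112}.$$

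Lemma 3.3 now gives $\mathbb EF(A,C)\ge\frac{45}{112}f(o)$. □

**Choice of the delays.** The time $\tau_i$ is chosen so that $\mathbb EA_i$ does not depend on $x_i$. When $x_i$ is large, the point $P$ contributes more to this mean. The trajectory can then start later in coordinate $i$, which keeps $\mathbb EC_i$ small. The earliest start, $3/8$, is a convenient fraction above the threshold $1/e$ required for feasibility.

## 4 THE ONE-QUERY ONLINE ALGORITHM

The field in Eq. (7) is an average of gradients with bounded coordinate weights, so it suffices to sample one of them. Put $\kappa=9/14$.

**Algorithm 1.** Start from $x_1=0$, with step size $\eta=D/(\kappa B\sqrt T)$. In each round $t=1,\dots,T$, use Eqs. (3) and (4) at $x=x_t$ and perform these steps with fresh independent draws.

1. Play $p_t=Y_1$ with probability $6/7$, and $p_t=P$ otherwise.
2. With probability $5/6$, draw $u$ uniformly from $[3/8,1]$ and set $(z_t,w_t)=(Y_u,\omega_u)$. Otherwise set $(z_t,w_t)=(P,\rho)$.
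3. Query $\nabla f_t(z_t)$ and form $\widehat G_t=\kappa\,w_t\odot\nabla f_t(z_t)$.
4. Update $x_{t+1}=\Pi_{\mathcal K}(x_t+\eta\widehat G_t)$.

Both $p_t$ and $z_t$ are feasible. A round costs one query, one projection and $O(d)$ further scalar operations.

Let $\mathcal H_t$ consist of the history and $f_t$, before the draws of round $t$. Then

$$\mathbb E[\widehat G_t\mid\mathcal H_t]=G(f_t,x_t),\qquad \mathbb E\big[\|\widehat G_t\|_2^2\mid\mathcal H_t\big]\le\kappa^2B^2.\tag{9}$$

The identity holds because $\omega_u=0$ for $u\le3/8$, while $\kappa\cdot\frac56\cdot\frac85=\frac67$ and $\kappa\cdot\frac16=\frac3{28}$. The bound holds because $0\le w_t\le\mathbf 1$ and $z_t\in\mathcal K$.

## 5 ONLINE REGRET FROM THE FIRST-ORDER COMPARISON

What remains is the usual analysis of projected ascent (Zinkevich, 2003). For adaptive adversaries we add the martingale step used by Anonymous (2026).

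**Theorem 5.1.** *Under the assumptions of Section 2, for every $T\ge1$ and every $\alpha\le45/112$, Algorithm 1 satisfies*

$$\mathrm{Reg}_\alpha(T)\le\tfrac9{14}DB\sqrt T$$

*against oblivious adversaries, and*

$$\mathrm{Reg}_\alpha(T)\le\tfrac97DB\sqrt T$$

*against non-anticipating adaptive adversaries. It makes one feasible gradient query and one projection per round.*

*Proof.* Rewards are nonnegative, so we may take $\alpha=45/112$. For $o\in\mathcal K$, projection does not increase the distance to $o$, so

$$\|x_{t+1}-o\|_2^2\le\|x_t-o\|_2^2-2\eta\langle\widehat G_t,o-x_t\rangle+\eta^2\|\widehat G_t\|_2^2.$$

Write $\Delta_t=G(f_t,x_t)-\widehat G_t$ and $S=\sum_t\Delta_t$. Telescope the last inequality and combine it with Eq. (8). On every run, and for all $o\in\mathcal K$ at once,

$$\alpha\sum_tf_t(o)-\sum_t\mathbb E[f_t(p_t)\mid\mathcal H_t]\ \le\ \frac{D^2}{2\eta}+\frac\eta2\sum_t\|\widehat G_t\|_2^2-\sum_t\langle\Delta_t,x_t\rangle+\langle S,o\rangle.\tag{10}$$

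By Eq. (9) and the choice of $\eta$, the first two terms on the right have total expectation at most $\kappa DB\sqrt T$. The third has expectation zero, because $x_t$ is $\mathcal H_t$-measurable and $\mathbb E[\Delta_t\mid\mathcal H_t]=0$.

Against an oblivious adversary, choose for $o$ a deterministic maximizer of $\sum_tf_t$. Then $\mathbb E\langle S,o\rangle=0$, which proves the first bound.

Against an adaptive adversary, use $0\in\mathcal K$ to bound $\langle S,o\rangle\le D\|S\|_2$. Then maximize the left side of Eq. (10) over $o$ before taking expectations. The martingale differences $\Delta_t$ are orthogonal, so

$$(\mathbb E\|S\|_2)^2\le\mathbb E\|S\|_2^2=\sum_t\mathbb E\|\Delta_t\|_2^2\le\sum_t\mathbb E\|\widehat G_t\|_2^2\le\kappa^2B^2T.$$

The last term of Eq. (10) therefore adds at most $\kappa DB\sqrt T$. □

**Recovering the original bounds.** Anonymous (2026, Theorem 5.1) states the bounds $DB\Gamma_d\sqrt T$ and $2DB\Gamma_d\sqrt T$ at coefficient $\alpha_*$. The constants defined there satisfy
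$$\alpha_*<0.4014<\tfrac{45}{112},\qquad \Gamma_d>0.54+0.13\sqrt d>\tfrac9{14}.$$
Algorithm 1 thus meets both bounds for every $d$ and $T$.

## 6 EXTENSIONS TO STOCHASTIC GRADIENTS AND OFFLINE MAXIMIZATION

**Stochastic gradients.** Suppose the query returns a random vector $\xi_t$. Assume that, conditionally on everything fixed before the call, $\xi_t$ has mean $\nabla f_t(z_t)$ and $\|\xi_t\|_2^2$ has mean at most $B_1^2$, where $B_1>0$.

**Corollary 6.1.** *Run Algorithm 1 with $\xi_t$ in place of the gradient and $B_1$ in place of $B$. Then both bounds of Theorem 5.1 hold with $B_1$ in place of $B$.*

*Proof.* Since $0\le w_t\le\mathbf 1$, iterated expectation gives Eq. (9) with $B_1$. The proof of Theorem 5.1 uses nothing else about the estimator. □

**Offline specialization.** Repeating one objective turns the regret bound into an approximation guarantee.

**Corollary 6.2.** *Given $\varepsilon>0$, run Algorithm 1 on a fixed $f$ for $N=\lceil(\kappa DB/\varepsilon)^2\rceil$ rounds, and return the action $p$ of an independent uniformly random round. Then*
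$$\mathbb Ef(p)\ge\tfrac{45}{112}\max_{o\in\mathcal K}f(o)-\varepsilon.$$

*Proof.* Divide the oblivious bound of Theorem 5.1 by $N$. □

## 7 CONCLUSION

The feasible-query guarantee beyond $1/e$ follows from the tangent inequality, a greedy bound by means, and one scalar estimate. Dropping the coordinate chains also drops coordinate sampling, which was the source of the dimension factor in the regret. We chose the constants for ease of checking and do not claim that they are optimal. The question of Aggarwal & Lu (2026a), whether feasible queries allow coefficient $4/9$, is not settled here.

## A ADDITIONAL RELATED WORK

**Queries outside the feasible set.** Aggarwal & Lu (2026b) and Aggarwal & Du (2026) obtain online coefficients $4/9$ and $2\sqrt3-3$. Both query along chains that reach $\mathbf 1$ and so generally leave $\mathcal K$. Chen et al. (2027) characterize the optimal offline ratio when queries are allowed throughout the cube. Their comparisons draw an action, a query point and gradient weights, each a scalar function applied to the coordinates of the state. Theorem 3.5 is an explicit comparison of that form whose query points also lie below the state.

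**Trajectories and tangent bounds.** After a logarithmic change of time, Eq. (4) is measured continuous greedy (Feldman et al., 2011) with the constant direction of Lu et al. (2026) and a separate delay for each coordinate. With equal weights, and $x$ in place of $P$, the proof of Proposition 3.2 gives the familiar lattice inequality (Bian et al., 2017). Measuring marginals at a biased image of the current solution goes back at least to the smooth local search of Feige et al. (2011).

**The bound by means.** Buchbinder & Feldman (2019) already use the Lovász extension to analyze a delayed trajectory. The affine lower bound inside the proof of Lemma 3.3 appears for DR-submodular functions in Aggarwal & Du (2026, Lemma 4.3). Splitting the variables into two blocks is used by Buchbinder & Feldman (2024, Lemma 4.2). Chen et al. (2027) weight the two blocks by the comparator, as we do in defining $F$.
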